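# The Exact Price of Convexity in Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer shared by many regression tasks can be learned first and applied afterwards, or it can be built into a single convex penalty such as the group Lasso. We determine how much the second approach must lose, over all convex penalties and for every design. In the joint sparsity random effects model with unit noise and signal covariance $K$, the oracle ridge estimator has risk $\operatorname{tr}[I-(I+K)^{-1}]$. We show that one convex penalty, chosen without knowledge of the covariance, attains $2\operatorname{tr}[I-(I+K)^{-1/2}]$. The remainder is of lower order once the number of tasks is large compared with the logarithm of the dimension and of the signal strength. No convex penalty improves this risk function uniformly, and the best possible ratio to the oracle is exactly two. The upper bound comes from an oracle inequality for arbitrary fixed coefficients, in which convexity leaves the squared bias unchanged and multiplies the variance by a sharp factor between $4/3$ and $2$. We also show that any countable family of convex regularizers can be merged into a single one, at the cost of a constant factor in risk and a description length. The penalties are obtained from the optimal transport map that sends the data to white noise.

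## 1 Introduction

There are two standard ways to exploit a sparsity pattern shared by several regression tasks. A *one-step* method minimizes the squared error plus a convex penalty that is fixed before the responses are seen. A *two-step* method estimates a regularizer from all the tasks and then applies it to each of them. Balasubramanian, Yu and Zhang [1] argued for the second approach. Under a random effects model and a coherence condition, they showed that covariance estimation followed by ridge regression approaches the best shared quadratic regularizer. They also showed that the group Lasso does not, and they attributed this to the looseness of a one-step convex relaxation.

That comparison concerns one penalty. It leaves open whether a better convex penalty could close the gap, and whether on badly correlated designs every convex penalty is far from the oracle. We show that neither is the case. A direction with signal-to-noise ratio $\omega$ costs the oracle $1-(1+\omega)^{-1}$, and it costs an optimal adaptive convex penalty $2-2(1+\omega)^{-1/2}$, whatever the design. The ratio of these costs increases from one to two.

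**Related work:** Risk bounds for the multi-task group Lasso rely on restricted eigenvalue conditions [16]. Conditions of this kind cannot be dropped for the Lasso [2] or for coordinate-separable penalties [20]. For an orthogonal design, Donoho, Johnstone and Montanari [11] found a factor of two between block soft thresholding and block James–Stein shrinkage when the blocks are long and sparse. This is the closest precedent for our constant, and it concerns one penalty on one design. The random effects approach of [1] has since been developed for meta-learning in [13].

Limits that apply to broad classes of convex penalties are proved in [7, 19] for random designs in proportional asymptotics. There the penalty may depend on the prior. Our priors are Gaussian, so a convex penalty that knows the prior is exactly Bayes, and the whole loss comes from adaptation. Celentano [6] used optimal transport to describe the constraints on adaptation for permutation-symmetric penalties in the sequence model. Our lower bound rests on the same monotonicity, and on the conflict between noise suppression and large-signal bias identified by Bellec [2].

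Linear smoothers can be aggregated with leading constant one [15, 10, 3]. These methods choose weights in a second step, and Theorem 4.3 below shows that no one-step method has the same guarantee. Optimal transport has been used for denoising in [12], with the law of the signal as target; our target is the law of the noise. The main external tool is Caffarelli's contraction theorem [5]. The Jacobian comparison in Lemma 1 is modeled on Cordero-Erausquin's proofs of Gaussian inequalities [9].

This paper has three main results. Theorem 4.1 gives one convex penalty that competes with any countable family of quadratic regularizers. Theorem 4.2 does the same for arbitrary convex regularizers. Theorem 4.3 shows that the first bound is exact. These are statistical statements, and we do not claim that the penalties can be evaluated in polynomial time.

## 2 Random Effects Model and One-Step Convex Estimators

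We observe $m$ tasks with fixed designs and $d$ features,
$$y^{(\ell)}=X^{(\ell)}\bar\beta^{(\ell)}+\epsilon^{(\ell)},\qquad \ell=1,\dots,m .$$
The noise coordinates are independent Gaussians with known variance, which we scale to one. In the random effects model the $\bar\beta^{(\ell)}$ are independent $N(0,\Omega)$ vectors. Joint sparsity means that few diagonal entries of $\Omega$ are nonzero.

Stack the tasks, let $\mathbf X$ be the block diagonal design, and put $\mu=\mathbf X\bar\beta$. All the estimators below depend on $y$ only through its projection on the range of $\mathbf X$. We identify this range with $\mathbb R^N$, so that
$$y=\mu+g,\qquad g\sim N(0,I_N).$$
We write $\gamma$ for the standard Gaussian density, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.** *A one-step estimator is a map*
$$P(y)=\arg\min_\theta\ \tfrac12\|y-\theta\|^2+f(\theta),\tag{1}$$
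*where $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The set of these maps is denoted by $\mathcal P$.*

Each such map gives the fitted values of least squares with the convex penalty $f(\mathbf X\beta)$. Conversely, suppose that least squares with a convex penalty $\mathrm{pen}(\beta)$ has a solution for every $y$. Its fitted values then have the form (1), with $f$ the closure of $\theta\mapsto\inf\{\mathrm{pen}(\beta):\mathbf X\beta=\theta\}$. Thus $\mathcal P$ covers every convex penalty, including those that depend on the designs and couple all tasks and features.

By Moreau's theorem [18], $P\in\mathcal P$ if and only if $P=\nabla F$ with both $F$ and $\frac12\|\cdot\|^2-F$ convex. Hence $\mathcal P$ is convex and closed under locally uniform limits. Both $P$ and $\mathrm{id}-P$ are 1-Lipschitz, and almost everywhere their Jacobians are symmetric and lie between $0$ and $I$.

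The prediction risk and its Gaussian average are
$$R(P,\mu)=E\|P(\mu+g)-\mu\|^2,\qquad B(P,K)=E_{\mu\sim N(0,K)}R(P,\mu).$$
In the random effects model $\mu$ has the block diagonal covariance $K_\Omega$, with blocks $X^{(\ell)}\Omega X^{(\ell)\top}$. Ridge regression with the shared regularizer $\beta^\top\Omega^{-1}\beta$ is the smoother $H_\Omega=I-(I+K_\Omega)^{-1}$. Its risk is $\|(I-H_\Omega)\mu\|^2+\operatorname{tr}H_\Omega^2$, a squared bias plus a variance. Define
$$R_{\rm or}(K)=\operatorname{tr}\big[I-(I+K)^{-1}\big],\qquad R_{\rm cx}(K)=2\operatorname{tr}\big[I-(I+K)^{-1/2}\big].$$
The first quantity is the Bayes risk, which is the benchmark of [1]. Comparing eigenvalues gives $R_{\rm or}\le R_{\rm cx}\le2R_{\rm or}$.

## 3 Convex Regularization via Residual Whitening

Take finitely many priors $\nu_i$ for $\mu$, each with finite support, and weights $\pi_i>0$ with $\sum_i\pi_i\le1$. The *whitening estimator* is constructed before any response is observed.

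- Step 1: Let $p_i=\nu_i*\gamma$ be the density of $y$ under $\nu_i$, and form the mixture $p=\sum_i\pi_ip_i/\sum_i\pi_i$.
- Step 2: Let $\phi$ be the gradient of a convex function that pushes $p$ forward to $\gamma$, and set $P(y)=y-\phi(y)$.

The map $\phi$ exists by Brenier's theorem [4]. By [17, Theorem 4.4] it satisfies
$$p(y)=\gamma(\phi(y))\det D\phi(y)\quad\text{for almost every }y.\tag{2}$$
In particular $D\phi\succ0$ almost everywhere.

We use Caffarelli's theorem [5] in the form stated in [8]: the Brenier map from a smooth density $e^{-V}$ to a smooth density $e^{-W}$ is 1-Lipschitz if $\nabla^2V\preceq I\preceq\nabla^2W$. Since $p$ is a mixture of translates of $\gamma$,
$$\nabla^2(-\log p)(y)=I-\operatorname{Cov}(\mu\mid y)\preceq I.$$
So $\phi$ is a 1-Lipschitz gradient of a convex function, and therefore $P\in\mathcal P$. The error of this estimator is $P(y)-\mu=g-\phi(y)$.

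The formula for $R_{\rm cx}$ is explained by the case $p=N(0,I+K)$. Here $\phi(y)=(I+K)^{-1/2}y$, and the risk is $2N-2E\langle g,\phi(y)\rangle=R_{\rm cx}(K)$.

### 3.1 Behavior on One Component

The next lemma controls $\phi$ under a single prior, at a cost that depends only on the weight of that prior.

**Lemma 1.** *Let $y\sim p_i$, $z=\phi(y)$ and $L=\log(1/\pi_i)$.*

*(a) Let $T:\mathbb R^N\to\mathbb R^N$ be Lipschitz and injective outside a null set, with $\det DT>0$ almost everywhere. If $\zeta(y)$ is integrable and $\zeta\le\log\det DT-\log\det D\phi$ almost everywhere, then*
$$E\big[\|z\|^2-\|T(y)\|^2+2\zeta(y)\big]\le2L.$$

*(b) If $0\preceq M\preceq I$, then $E\,z^\top Mz\le\operatorname{tr}M+2\|M\|_F\sqrt L+2L$.*

*Proof.* We have $p_i\le e^Lp$. By (2) and the area formula,
$$E\,\frac{\gamma(T(y))\det DT(y)}{\gamma(z)\det D\phi(y)}\le e^L\int\gamma(T(y))\det DT(y)\,dy\le e^L.$$
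Jensen's inequality gives (a).

For (b), the law of $z$ is at most $e^L\gamma$. For $0<a<1/2$, Jensen's inequality and the standard bound for Gaussian quadratic forms [14] give
$$a\,E(z^\top Mz-\operatorname{tr}M)\le L+\log Ee^{a(g^\top Mg-\operatorname{tr}M)}\le L+\frac{a^2\|M\|_F^2}{1-2a}.$$
Divide by $a$ and write $1/a=2+x$. The right side becomes $2L+xL+\|M\|_F^2/x$, and we take the infimum over $x>0$. □

### 3.2 From Priors to Fixed Coefficients

**Lemma 2.** *Let $b_i:\mathbb R^N\to[0,\infty)$ be a family of functions. Suppose that for every finite set of indices and all finitely supported priors $\nu_i$, some $P\in\mathcal P$ satisfies $\int R(P,\mu)\,d\nu_i\le\int b_i\,d\nu_i$ for each of these indices. Then some $P\in\mathcal P$ satisfies $R(P,\mu)\le b_i(\mu)$ for all $i$ and all $\mu$.*

*Proof.* Give $\mathcal P$ the topology of locally uniform convergence. The function $R(\cdot,\mu)$ is convex, and it is continuous by dominated convergence. A bound on $R(P,\mu)$ bounds $\|P(0)\|$, because $P$ is 1-Lipschitz. By the Arzelà–Ascoli theorem, the sublevel sets of $R(\cdot,\mu)$ are compact. It therefore suffices to satisfy the constraints for a finite set $\mathcal F$ of pairs $(i,\mu)$.

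Let $\mathcal C\subset\mathbb R^{\mathcal F}$ consist of the vectors that dominate $(R(P,\mu))_{(i,\mu)\in\mathcal F}$ coordinatewise for some $P\in\mathcal P$. This set is convex, closed and upward closed. If $(b_i(\mu))\notin\mathcal C$, separation gives weights $w_{i,\mu}\ge0$ with
$$\sum w_{i,\mu}R(P,\mu)>\sum w_{i,\mu}b_i(\mu)\quad\text{for all }P\in\mathcal P.$$
This contradicts the hypothesis, applied to the priors $\nu_i\propto w_{i,\cdot}$ for the indices of positive total weight. □

## 4 Theoretical Analysis

We first give the upper bounds, which place no condition on the correlations in the designs. We then show that the loss in them is forced by convexity. Throughout, $i$ ranges over a countable set, the weights $\pi_i>0$ have sum at most one, and $L_i=\log(1/\pi_i)$.

### 4.1 Prediction Error

For $0\le h\le1$ define
$$\psi(h)=2-3(1-h)^{2/3}+(1-h)^2.$$
The function $\psi(h)-h^2=3-2h-3(1-h)^{2/3}$ has a power series with nonnegative coefficients. The series starts with $h^2/3$, and its coefficients sum to one. Hence
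$$\tfrac43h^2\le\psi(h)\le2h^2.\tag{3}$$

**Theorem 4.1.** *Let $H_i$ be symmetric matrices with $0\preceq H_i\preceq I$. There is a single $P\in\mathcal P$ such that, for every $\mu\in\mathbb R^N$ and every $i$,*
$$R(P,\mu)\le\|(I-H_i)\mu\|^2+\operatorname{tr}\psi(H_i)+2\|H_i\|_F\sqrt{L_i}+4L_i.$$

The proof is in Appendix A. The bound keeps the squared bias of each smoother and replaces its variance $\operatorname{tr}H_i^2$ by $\operatorname{tr}\psi(H_i)$. The next theorem, proved in Appendix B, allows the competing regularizers to be arbitrary convex functions.

**Theorem 4.2.** *Let $P_i\in\mathcal P$ and $0<t<1$.*

*(a) There is $P\in\mathcal P$ such that, for all $\mu$ and $i$,*
$$R(P,\mu)\le R(P_i,\mu)+\frac2{1-t}E\|DP_i(\mu+g)\|_F^2+\frac{2L_i}t.$$

*(b) There is $P\in\mathcal P$ such that, for all $\mu$ and $i$,*
$$R(P,\mu)\le\frac{3-t}{1-t}R(P_i,\mu)+\frac{2L_i}t.$$

Since $0\preceq DP_i\preceq I$, the expectation in (a) is at most the degrees of freedom $E\operatorname{tr}DP_i$. With $t=1/2$, part (b) reads
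$$R(P,\mu)\le\inf_i\{5R(P_i,\mu)+4L_i\}.$$
An oracle choice of tuning parameter, feature weights or type of norm from a countable list can thus be imitated by one fixed convex penalty.

We now return to the multi-task model. Let $\Omega\succeq0$ have $s$ nonzero diagonal entries and $q$ nonzero entries in all, and put
$$\Lambda(\Omega)=2+8q\log\big(2md(1+\|\Omega\|)\big),\qquad \rho(\Omega)=2\sqrt{ms\Lambda(\Omega)}+5\Lambda(\Omega).$$

**Corollary 1.** *Let the designs $X^{(\ell)}$ be arbitrary matrices with columns of norm at most one. There is $P\in\mathcal P$, depending only on the designs, such that for every $\Omega\succeq0$ and every $\mu$,*
$$R(P,\mu)\le(1+1/m)^2\|(I-H_\Omega)\mu\|^2+2\operatorname{tr}H_\Omega^2+\rho(\Omega),\tag{4}$$
$$B(P,K_\Omega)\le R_{\rm cx}(K_\Omega)+\rho(\Omega).\tag{5}$$

The proof is in Appendix C. Inequality (4) needs no generative model for the coefficients. For diagonal $\Omega$ we have $q=s$, so $\rho(\Omega)=o(ms)$ as soon as $m$ is large compared with $\log(2d(1+\|\Omega\|))$. The same penalty also handles a full covariance on the selected features, with $q\le s^2$.

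### 4.2 Drawback of Every Convex Penalty

**Theorem 4.3.** *Let $P\in\mathcal P$, and let $K\succeq0$ have rank $k$.*

*(a) If $K$ is a multiple of an orthogonal projection, then*
$$B(P,K)\ge R_{\rm cx}(K)-2\sqrt{k\,R(P,0)}.$$

*(b) Let $0<\delta\le1$. Suppose that $B(P,K')\le R_{\rm cx}(K')+\delta k$ for every matrix $K'=\chi(K)$, where $\chi$ is a function with $0\le\chi(x)\le x$. Then*
$$B(P,K)\ge R_{\rm cx}(K)-10(1+\|K\|)\,\delta^{1/4}k.$$

The proof is in Appendix D. Part (a) shows that $\psi$ is optimal at every $h$. Let $\Pi$ be a projection of rank $k$, and suppose that $P$ competes with the two smoothers $0$ and $h\Pi$, in the sense that
$$R(P,0)\le\delta k,\qquad R(P,\mu)\le\|(I-h\Pi)\mu\|^2+vk\quad\text{for all }\mu.$$
Taking $K=(u^{-2}-1)\Pi$ with $0<u\le1$ gives
$$v\ge2(1-u)-(1-h)^2(u^{-2}-1)-2\sqrt\delta.$$
Letting $u\to(1-h)^{2/3}$ yields $v\ge\psi(h)-2\sqrt\delta$. For a family of two smoothers with equal weights, the remainder in Theorem 4.1 is $o(k)$, so $\psi(h)$ cannot be replaced by a smaller number. The case $h=1$ also shows that the leading constant in Theorem 4.2(b) cannot be less than two.

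Let $\mathcal S(s,\kappa)$ be the set of $\Omega\succeq0$ with $\|\Omega\|\le\kappa$ and at most $s$ nonzero diagonal entries. Call a sequence of one-step estimators *$c$-competitive* if, for all fixed $s$ and $\kappa$,
$$B(P,K_\Omega)\le c\,R_{\rm or}(K_\Omega)+o(m)$$
uniformly over diagonal $\Omega\in\mathcal S(s,\kappa)$.

**Corollary 2.** *Consider any sequence of designs with unit columns, where $m\to\infty$ and $(\log d)/m\to0$.*

*(a) A $c$-competitive sequence exists if and only if $c\ge2$.*

*(b) Suppose the tasks share one design, and fix $s$ and $\kappa$. The estimator of Corollary 1 satisfies $B(P,K_\Omega)\le R_{\rm cx}(K_\Omega)+o(m)$ uniformly on $\mathcal S(s,\kappa)$. Every sequence of one-step estimators with this property satisfies*
$$\sup_{\Omega\in\mathcal S(s,\kappa)}\big|B(P,K_\Omega)-R_{\rm cx}(K_\Omega)\big|=o(m).$$

*Proof.* Both upper bounds follow from (5) and $R_{\rm cx}\le2R_{\rm or}$.

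For the converse in (a), the choice $\Omega=0$ gives $R(P,0)=o(m)$. For $\Omega=\omega e_1e_1^\top$, the matrix $K_\Omega$ is $\omega$ times a projection of rank $m$. Theorem 4.3(a) gives $c(1-u^2)\ge2(1-u)$ with $u=(1+\omega)^{-1/2}$. Now let $\omega\to\infty$.

For the converse in (b), let $X$ be the common design and $Z=X\Omega^{1/2}$. Since $0\preceq\chi(ZZ^\top)\preceq ZZ^\top$, we can write $\chi(ZZ^\top)=ZCZ^\top$ with $0\preceq C\preceq I$. Hence $\chi(K_\Omega)=K_{\Omega'}$, where $\Omega'=\Omega^{1/2}C\Omega^{1/2}\in\mathcal S(s,\kappa)$. If $K_\Omega\ne0$, its rank lies between $m$ and $ms$ and its norm is at most $s\kappa$. Theorem 4.3(b) therefore applies with some $\delta\to0$ that does not depend on $\Omega$. If $K_\Omega=0$, the lower bound is trivial. □

So a convex penalty can beat $R_{\rm cx}$ at one covariance only by doing worse at another. The two-step method of [1] attains $R_{\rm or}$ under the conditions of that paper. Its worst-case advantage over the best one-step method is therefore a factor of exactly two.

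In the normal means example of [1, Section 4.2], the group Lasso tuned to the noise level multiplies coordinate $j$ by $1-(1+\omega_j)^{-1/2}$ as $m\to\infty$. This is the whitening estimator, so the loss found there is entirely due to convexity. On correlated designs the group Lasso can lose much more. The following example uses nearly parallel pairs of columns, in the spirit of [20].

**Proposition 1.** *Let $d$ be even and $m\ge4$. There are a common design with unit columns and a diagonal $\Omega$, with $s=2$ and $\|\Omega\|=10^4d^2$, for which the group Lasso has risk greater than $md/32$ at every value of its tuning parameter. The estimator of Corollary 1 has risk at most $4m+\rho(\Omega)$.*

*Proof.* Let the columns $x_{2i-1},x_{2i}\in\mathbb R^d$ be $\sqrt{1-1/d}\,e_{2i-1}\pm d^{-1/2}e_{2i}$. Let $\Omega=\tau^2\operatorname{diag}(1,1,0,\dots,0)$ with $\tau=100d$. The last claim follows from (5), because $K_\Omega$ has rank $2m$.

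Write the coefficients, the noise $G$ and the residual $Z$ as $d\times m$ matrices, with rows indexed by subscripts. The prediction error is $G-Z$. For tuning parameter $\lambda$, optimality gives $x_j^\top Z=\lambda v_j$, where $\|v_j\|\le1$ and $v_j=\hat\beta_j/\|\hat\beta_j\|$ whenever $\hat\beta_j\neq0$.

Suppose the risk is at most $md/32$. Each of the $d/2$ odd rows of $Z$ has norm at most $\sqrt2\lambda$. Hence $\frac d2(\sqrt m-\sqrt2\lambda)_+^2\le md/32$, which gives $\lambda^2\ge9m/32$.

The smallest singular value of the design is $\sqrt{2/d}$, so $E\|\hat\beta-\bar\beta\|_F^2\le md^2/64$. For $j=1,2$ put $u_j=\bar\beta_j/\|\bar\beta_j\|$. We have
$$\|v_j-u_j\|\le2\min\{1,\|\hat\beta_j-\bar\beta_j\|/\|\bar\beta_j\|\},\qquad E\|\bar\beta_j\|^{-2}\le\frac2{m\tau^2}.$$
By Cauchy–Schwarz, $E\|v_j-u_j\|^2\le d/(\sqrt2\tau)<0.01$.

Finally, $Z_2=\frac12\lambda\sqrt d\,(v_1-v_2)$, and $G_2,u_1,u_2$ are independent and centered. Therefore
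$$\big(E\|G_2-Z_2\|^2\big)^{1/2}\ge\tfrac12\lambda\sqrt d\,(\sqrt2-0.2)\ge0.6\lambda\sqrt d.$$
The risk is then at least $0.36\lambda^2d>md/32$, a contradiction. □

## 5 Discussion and Future Work

Learning the regularizer in a separate step is provably better than any one-step convex formulation, as the argument of [1] suggested. With many tasks the unavoidable gain is $R_{\rm cx}-R_{\rm or}$. Relative to the oracle risk it vanishes for weak signals, reaches a factor of two for strong ones, and does not grow with the correlations in the design. Any larger loss, such as that in Proposition 1, belongs to the particular penalty.

Three questions remain. First, the best leading constant for arbitrary convex regularizers lies between two and three, and we have determined it only for quadratic ones. Second, our penalties depend on the noise level and come from a transport map and a compactness argument, so it would be useful to know when a tractable penalty attains $R_{\rm cx}$. Third, the proofs use Gaussian noise, both in Caffarelli's theorem and in Stein's identity.

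## A Proof of Theorem 4.1

By Lemma 2, it suffices to prove the bound for the whitening estimator, averaged over one of its priors $\nu_i$. Drop the index $i$. Let $\mu\sim\nu$, $y=\mu+g$, $z=\phi(y)$ and $\Phi=D\phi(y)$. Stein's identity, which holds for Lipschitz maps, gives
$$\bar R:=E\|g-z\|^2=N+E\|z\|^2-2E\operatorname{tr}\Phi.\tag{6}$$

Fix a symmetric $U$ with $0\prec U\prec I$. Put $A=U^2(I-U)^{-1}$ and
$$T(y)=(I-U)\phi(y)+U^2y=(I-U)\big(\phi(y)+Ay\big).$$
The map $y\mapsto\phi(y)+Ay$ is strictly monotone, so $T$ is injective. It is also Lipschitz, and $\det DT>0$ almost everywhere.

The function
$$J(\Phi)=\log\det(\Phi+A)-\log\det\Phi=\int_0^1\operatorname{tr}\big[A(\Phi+rA)^{-1}\big]dr$$
is convex on positive definite matrices, because the matrix inverse is operator convex. From $U+A=U(I-U)^{-1}$ we get
$$J(U)=-\log\det(I-U),\qquad\nabla J(U)=(U+A)^{-1}-U^{-1}=-I.$$
The tangent inequality at $U$ gives
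$$\log\det DT-\log\det\Phi=\log\det(I-U)+J(\Phi)\ge\operatorname{tr}U-\operatorname{tr}\Phi.$$
Lemma 1(a) with $\zeta=\operatorname{tr}U-\operatorname{tr}\Phi$, combined with (6), yields
$$\bar R\le N-2\operatorname{tr}U+E\|T(y)\|^2+2L.$$

In an eigenbasis of $U$, each coordinate of $T(y)=(I-U)z+U(Uy)$ is a convex combination of the corresponding coordinates of $z$ and $Uy$. Hence
$$\|T(y)\|^2\le z^\top(I-U)z+y^\top U^3y.$$
We bound the first term by Lemma 1(b). For the second, $E\,y^\top U^3y=E\,\mu^\top U^3\mu+\operatorname{tr}U^3$. This gives
$$\bar R\le E\,\mu^\top U^3\mu+\operatorname{tr}(2I-3U+U^3)+2\|I-U\|_F\sqrt L+4L.\tag{7}$$

By continuity, (7) holds for all $0\preceq U\preceq I$. Take $U=(I-H)^{2/3}$. Then $\mu^\top U^3\mu=\|(I-H)\mu\|^2$ and $2I-3U+U^3=\psi(H)$. Also $\|I-U\|_F\le\|H\|_F$, since $1-(1-h)^{2/3}\le h$. □

## B Proof of Theorem 4.2

**Part (a).** We again use Lemma 2 and keep the notation $y,z,\Phi,\bar R$ of Appendix A. Let $\phi_i=\mathrm{id}-P_i$ and $Q=DP_i(y)$, and set
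$$T=(1-t)\phi+t\phi_i,\qquad \Psi=DT=(1-t)\Phi+t(I-Q).$$
Almost everywhere $0\prec\Psi\preceq I$. The map $T$ is the gradient of a convex function. If it takes the same value at two points, it is constant on the segment between them, and then it cannot have a nonsingular derivative at either point. So $T$ is injective outside a null set.

By concavity of $\log\det$,
$$\log\det\Psi-\log\det\Phi-\operatorname{tr}(\Psi-\Phi)\ge\operatorname{tr}\big[(\Psi^{-1}-I)(\Psi-\Phi)\big].$$
We have $\Psi-\Phi=\frac t{1-t}(I-Q-\Psi)$. Work in an eigenbasis of $\Psi$, with eigenvalues $1-w_j$, and let $q_j\in[0,1]$ be the diagonal entries of $Q$ in this basis. The right side equals
$$\frac t{1-t}\sum_j\frac{w_j(w_j-q_j)}{1-w_j}\ \ge\ -\frac t{1-t}\sum_jq_j^2\ \ge\ -\frac t{1-t}\|Q\|_F^2.$$
Indeed, a summand is negative only if $w_j<q_j$, and then $(q_j-w_j)/(1-w_j)\le q_j$.

Apply Lemma 1(a) with $\zeta=\operatorname{tr}(\Psi-\Phi)-\frac t{1-t}\|Q\|_F^2$. Stein's identity gives $E\operatorname{tr}(\Psi-\Phi)=E\langle g,T(y)-z\rangle$, so
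$$E\|z-g\|^2-E\|T(y)-g\|^2\le2L_i+\frac{2t}{1-t}E\|Q\|_F^2.$$
By convexity of the squared norm, the left side is at least $t\big(\bar R-E\|\phi_i(y)-g\|^2\big)$. The last expectation is $\int R(P_i,\mu)\,d\nu_i$. Dividing by $t$ gives the hypothesis of Lemma 2.

**Part (b).** Let $f_i$ be the penalty of $P_i$, and let $P_i'$ be the estimator with penalty $\sqrt2f_i$. Define $\tilde P_i(y)=E\,P_i'(y+g')$, where $g'$ is standard Gaussian. By Moreau's characterization, $\tilde P_i\in\mathcal P$.

Fix $\mu$ and put $u(x)=P_i'(\mu+\sqrt2x)-\mu$. Write $\theta=P_i(\mu+x)$ and $e=\theta-\mu$. Then $x-e\in\partial f_i(\theta)$, so $P_i'$ sends the point
$$\theta+\sqrt2(x-e)=\mu+\sqrt2x-(\sqrt2-1)e$$
to $\theta$. Since $P_i'$ is 1-Lipschitz, $\|u(x)\|\le\sqrt2\|e\|$. Hence $E\|u(g)\|^2\le2R(P_i,\mu)$.

Let $a_r$ be the squared $L^2(\gamma)$ norm of the Hermite component of $u$ of degree $r$. We have $\tilde P_i(\mu+x)-\mu=E\,u((x+g')/\sqrt2)$. By Mehler's formula, this operation multiplies the component of degree $r$ by $2^{-r/2}$. With $c=2/(1-t)\ge2$, we obtain
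$$R(\tilde P_i,\mu)+c\,E\|D\tilde P_i(\mu+g)\|_F^2=\sum_{r\ge0}2^{-r}(1+cr)a_r\le\frac{1+c}2\sum_{r\ge 0}a_r\le(1+c)R(P_i,\mu).$$
Since $1+c=(3-t)/(1-t)$, part (a) applied to the family $\tilde P_i$ proves (b). □

## C Proof of Corollary 1

Let $\eta=1/(md^3)$. Define $w(0)=1-1/(2d^2)$, and $w(n)=1/(8d^2n^2)$ for integers $n\ne0$. These numbers sum to at most one. For each positive semidefinite $\Omega'$ with entries in $\eta\mathbb Z$, take the two smoothers
$$I-(I+K_{\Omega'})^{-1}\qquad\text{and}\qquad I-(I+K_{\Omega'})^{-3/4},$$
each with weight $\frac12\prod_{j,j'}w(\Omega'_{jj'}/\eta)$. Let $P$ be given by Theorem 4.1 for this family.

Given $\Omega$, form $\Omega'$ as follows. Round the off-diagonal entries toward zero to multiples of $\eta$, and replace each nonzero diagonal entry by $\eta(\lceil\Omega_{jj}/\eta\rceil+s-1)$. Then $\Omega'-\Omega$ is supported on the $s$ selected features. It is positive semidefinite by diagonal dominance, and its trace is at most $s^2\eta$. The selected columns of each design form a matrix of squared norm at most $s$. Writing $K=K_\Omega$ and $K'=K_{\Omega'}$, each block of $K'-K$ thus has trace at most $s^3\eta\le1/m$, so
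$$K\preceq K',\qquad\|K'-K\|\le1/m,\qquad\operatorname{tr}(K'-K)\le1.\tag{8}$$
By Weyl's monotonicity theorem, $\operatorname{tr}\chi(K')\le\operatorname{tr}\chi(K)+1$ for every 1-Lipschitz function $\chi$ on $[0,\infty)$.

The matrix $\Omega'/\eta$ has at most $q$ nonzero entries, each at most $md^3(1+\|\Omega\|)$ in absolute value. Also $w(0)^{d^2}\ge1/2$. Both smoothers attached to $\Omega'$ therefore have
$$L\le\log4+q\log\big(8m^2d^8(1+\|\Omega\|)^2\big)\le\Lambda(\Omega).$$
Both have rank at most $ms$. Their remainder in Theorem 4.1 is thus at most $\rho(\Omega)-2$.

For (4), use the first smoother. The identity
$$(I+K')^{-1}=\big[I-(I+K')^{-1}(K'-K)\big](I+K)^{-1}$$
and (8) bound its bias by $(1+1/m)\|(I-H_\Omega)\mu\|$. Since $x^2/(1+x)^2$ is 1-Lipschitz, (3) gives $\operatorname{tr}\psi(H_{\Omega'})\le2\operatorname{tr}H_\Omega^2+2$. This proves (4).

For (5), use the second smoother, for which $U=(I-H)^{2/3}=(I+K')^{-1/2}$. Averaged over $\mu\sim N(0,K)$, the two main terms of Theorem 4.1 are
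$$\operatorname{tr}(U^3K)+\operatorname{tr}(2I-3U+U^3)\le\operatorname{tr}\big[U^3(I+K')+2I-3U\big]=R_{\rm cx}(K').$$
Since $2-2(1+x)^{-1/2}$ is 1-Lipschitz, $R_{\rm cx}(K')\le R_{\rm cx}(K)+1$. □

## D Proof of Theorem 4.3

Write $\phi=\mathrm{id}-P=\nabla M$ with $M$ convex, and let $w$ be standard Gaussian. On $N\times N$ matrices define
$$\Gamma(A)=E\,M(Aw)-\operatorname{tr}A.$$
This function is convex and continuously differentiable, with gradient $\Delta(A)=E[\phi(Aw)w^\top]-I$.

Let $A=(I+K)^{1/2}$. Under the prior $N(0,K)$ we may write $y=Aw$, and then $E[g\mid y]=A^{-1}w$. Bessel's inequality gives $E\|\phi(Aw)\|^2\ge\|I+\Delta(A)\|_F^2$. Hence
$$B(P,K)=E\|g-\phi(y)\|^2\ge N-2\langle I+\Delta(A),A^{-1}\rangle+\|I+\Delta(A)\|_F^2.$$
Expanding, we obtain for every $K\succeq0$
$$B(P,K)-R_{\rm cx}(K)\ge\|\Delta(A)\|_F^2+2\langle\Delta(A),I-A^{-1}\rangle.\tag{9}$$

**Part (a).** At $K=0$, (9) gives $\|\Delta(I)\|_F^2\le R(P,0)$. If $K$ is a multiple of a projection, then $I-A^{-1}$ is a positive multiple of $A-I$. Monotonicity of the gradient of $\Gamma$ gives
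$$\langle\Delta(A),I-A^{-1}\rangle\ge\langle\Delta(I),I-A^{-1}\rangle\ge-\sqrt{k\,R(P,0)}.$$
Substituting this in (9) proves (a).

**Part (b).** We follow a path along which the last term of (9) is a derivative of $\Gamma$. Let $A_0=(I+K)^{1/2}$ and $\alpha=\|A_0\|$, and solve
$$\dot A_t=-V_t,\qquad V_t=I-A_t^{-1}.$$
The eigenvectors stay fixed, and each eigenvalue obeys $\dot a=-(a-1)/a$. Only $k$ eigenvalues move. They decrease, and they satisfy $0\le a-1\le\alpha e^{-t/\alpha}$. So $K_t=A_t^2-I$ has the form $\chi(K)$ of the hypothesis, and
$$e(t):=B(P,K_t)-R_{\rm cx}(K_t)\le\delta k\quad\text{for all }t\ge0.$$

Put $\tau=\alpha^2/\sqrt\delta$. Since $e^{-x}\le1/x$, we have $\|V_\tau\|_F\le\sqrt{\delta k}$. By (9),
$$\|\Delta(A_\tau)+V_\tau\|_F^2\le e(\tau)+\|V_\tau\|_F^2\le2\delta k,$$
so $\|\Delta(A_\tau)\|_F\le3\sqrt{\delta k}$. Inequality (9) also gives $e(t)\ge-2\frac d{dt}\Gamma(A_t)$. By convexity of $\Gamma$,
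$$\int_0^\tau e(t)\,dt\ge2\big(\Gamma(A_0)-\Gamma(A_\tau)\big)\ge2\langle\Delta(A_\tau),A_0-A_\tau\rangle\ge-6\alpha\sqrt\delta\,k.$$
Let $h=\delta^{1/4}$, so that $h\le1\le\tau$. The integral over $[h,\tau]$ is at most $\tau\delta k=\alpha^2\sqrt\delta\,k$. Therefore
$$\int_0^he(t)\,dt\ge-7\alpha^2\sqrt\delta\,k.\tag{10}$$

It remains to compare $e(t)$ with $e(0)$. An eigenvalue $\sqrt{a^2-1}$ of $K_t^{1/2}$ moves at speed $\sqrt{(a-1)/(a+1)}\le1$. The error $g-\phi(\mu+g)$ is 1-Lipschitz in $\mu$. Coupling the priors by $\mu=K_t^{1/2}w$, with $w$ independent of $g$, gives
$$\sqrt{B(P,K_t)}\le\sqrt{B(P,K)}+t\sqrt k.$$
Since $B(P,K)\le3k$, it follows that $B(P,K_t)\le B(P,K)+5tk$ for $t\le1$. Also $R_{\rm cx}(K_t)\ge R_{\rm cx}(K)-tk$, because $2(1-1/a)$ decreases at rate $2(a-1)/a^3\le1$. Thus $e(t)\le e(0)+6tk$ on $[0,h]$, and (10) gives
$$e(0)\ge-(7\alpha^2+3)\,\delta^{1/4}k\ge-10(1+\|K\|)\,\delta^{1/4}k.\qquad\square$$
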